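# A DIRECT CONVERGENCE PROOF FOR STRONG-X WITH RESTORED OR SAMPLE-COMPENSATED TRUST REGIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

STRONG-X is a trust region response surface method for simulation optimization under noise of bounded variance. Its main theorem, due to Chang and Wan, says that with probability one the gradient at the iterates tends to zero if infinitely many iterations are successful. This paper gives a short, self-contained proof. The objective is unconstrained and bounded below, with bounded first and second derivatives. The method has consistent gradient estimates, bounded model Hessians, steps with Cauchy decrease, and geometrically growing samples in its ratio test. After an inner loop, it must either restore the trust region or compensate for the smaller region with larger samples. An example shows that the conclusion can fail when it does neither. The proof shows that every late successful iteration with a large gradient lowers the objective by a fixed amount. It needs neither a preliminary lim inf result nor the usual argument on crossings of the gradient norm.

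## 1 INTRODUCTION

Many design problems ask for the best setting of a system whose performance can only be simulated. Such a problem takes the form

$$\text{minimize } g(x)=\mathrm E\,G(x,\omega),\qquad x\in\mathbb R^p, \tag{1}$$

where $G(x,\omega)$ is the output of one run at $x$. The STRONG method (Chang, Hong, and Wan 2013) attacks (1) by fitting regression models inside a trust region. Chang and Wan (2009) introduced STRONG-X to remove the requirement of normal noise. Their Theorem 3 states that, given a uniformly convergent gradient estimator and infinitely many successful iterations, $\|\nabla g(x^k)\|\to0$ with probability one (w.p.1). They place it after a theorem on accumulated sampling error and a theorem on termination of the inner loop, and print no proofs. Related material is in the dissertation of Chang (2008).

The standard proof of such a limit has two stages (Conn, Gould, and Toint 2000, Theorem 6.4.6; Nocedal and Wright 2006, Theorem 4.6). First, a contradiction argument gives $\liminf\|\nabla g(x^k)\|=0$. Second, step lengths are summed over the stretches in which the gradient norm crosses between two levels. Bandeira, Scheinberg, and Vicente (2014) and Chen, Menickelly, and Scheinberg (2018) carried this plan over to random models. It remains the route taken by Amici, Shashaani, and Jain (2026) and Dzahini, Shashaani, and Cartis (2026).

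The proof below removes both stages. One first-moment bound shows that the objective values converge. A lower bound on the radius in terms of the *current* gradient then shows that a large gradient forces a fixed decrease, which can happen only finitely often. No martingale, uniform law of large numbers, or termination theorem for the inner loop is involved.

Several ingredients are old. The Taylor estimate in Lemma 2 is classical (Conn, Gould, and Toint 2000, Theorem 6.4.2). Starting each iteration with a radius bounded away from zero is a device of Friedlander, Martínez, and Santos (1994), and the resulting argument resembles that for the line search of Armijo (1966). Some methods tie the radius to the gradient norm by design (Curtis, Lubberts, and Robinson 2018), and Rieussec and Bastin (2026b) obtain the full limit directly for such a rule. For the ordinary update rule, the familiar bound involves the smallest gradient seen so far (Rieussec and Bastin 2026a), and gives only the lim inf. Lemma 3 bounds the radius by the current gradient under the ordinary rule. We have not found this recursion elsewhere, although it is elementary and may have been noticed.

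One limitation should be stated at the outset. Chang and Wan give their pseudocode in a figure, and we could consult neither that figure nor the dissertation. We therefore follow their running text and state every rule that we use. That text leaves open the accuracy of the step, the bound on the model Hessians, the sampling of the candidate, and the radius after an inner loop. We adopt the usual conditions for the first three and treat two conventions for the last. Our claim of simplicity is made against the published arguments cited above.

Section 2 describes the problem and the algorithm, and Section 3 contains the whole proof. Section 4, which the proof does not use, examines the sampling rules. Section 5 concludes.

## 2 The STRONG-X Algorithm

### 2.1 Problem Definition

Write $G(x,\omega)=g(x)+\varepsilon_x$. Norms are Euclidean norms and the induced matrix norms.

**Assumption 1.** Simulation runs are independent replications. The noise $\varepsilon_x$ has mean zero and variance at most $\sigma^2<\infty$ at every $x$.

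**Assumption 2.** The function $g$ is bounded below and twice differentiable, with $\|\nabla g\|\le\alpha_1$ and $\|\nabla^2 g\|\le\beta_1$ on $\mathbb R^p$.

Both assumptions are made by Chang and Wan (2009). We do not need their integrable envelope for $G$, their locally exact quadratic model, or their continuity and positivity conditions on the variance. Assumption 2 gives

$$|g(x+s)-g(x)|\le\alpha_1\|s\|,\qquad \|\nabla g(x+s)-\nabla g(x)\|\le\beta_1\|s\|,$$

$$|g(x+s)-g(x)-\nabla g(x)^Ts|\le\tfrac12\beta_1\|s\|^2. \tag{2}$$

### 2.2 STRONG-X

Fix constants $0<\eta_0\le\eta_1<1$ and $0<\gamma_1<1<\gamma_2$, a threshold $\tilde\Delta>0$, an initial point $x^0$, and an initial radius $\Delta^0>0$. The notation for iteration $k=0,1,\dots$ is as follows.

- $x^k$, $\Delta^k$: the center and the radius at the start of the iteration.
- $u_k=\|\nabla g(x^k)\|$: the true gradient norm.
- $\Lambda_k=\min\{1,\Delta^k\}$: the radius capped at one.
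- $\Delta^{k_i}=\gamma_1^i\Delta^k$: the radius of trial $i=0,1,\dots$.
- $D^k$: the radius of the last trial made.
- $n_k$: the minimum sample size in the ratio test, specified in Section 2.3.

Each trial fits a model with gradient estimate $a$ and Hessian estimate $B$, where $B=0$ for a first-order model. It selects a step $s$ with $\|s\|\le\Delta^{k_i}$ whose predicted reduction satisfies

$$P=-a^Ts-\tfrac12s^TBs\ \ge\ \tfrac12\|a\|\min\{\Delta^{k_i},\ \|a\|/\|B\|\}, \tag{3}$$

with $\|a\|/0=\infty$. The Cauchy point satisfies (3) (Conn, Gould, and Toint 2000, Theorem 6.3.1), and hence so does the minimizer of the model over the region.

The trial then compares the sample means at the center and at the candidate $x^k+s$:

$$R=\bar G(x^k)-\bar G(x^k+s)=g(x^k)-g(x^k+s)+e^{k_i}. \tag{4}$$

This defines the sampling error $e^{k_i}$. The ratio is $\rho^{k_i}=R/P$, taken as $-\infty$ if $P=0$. The trial *passes* if $\rho^{k_i}\ge\eta_0$.

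Each mean in (4) uses at least $n_k$ runs, in numbers fixed at the start of iteration $k$. Runs at the center are made during that iteration and may be shared among its trials and with the regression. Runs at a candidate are made after it has been selected. Reuse of runs across iterations is treated in Section 4.2.

If $\Delta^k>\tilde\Delta$ (Stage I), only trial 0 is made. Otherwise trial 0 (Stage II) is followed, if it fails, by trials $1,2,\dots$ (Inner-Loop) until one passes. An iteration with a passing trial is *successful* and sets $x^{k+1}=x^k+s$. Any other iteration sets $x^{k+1}=x^k$. When trial 0 is the only trial,

$$\Delta^{k+1}=\begin{cases}\gamma_2\Delta^k,&\rho^{k_0}\ge\eta_1,\\ \Delta^k,&\eta_0\le\rho^{k_0}<\eta_1,\\ \gamma_1\Delta^k,&\rho^{k_0}<\eta_0.\end{cases}$$

The experimental design matters only through the following condition.

**Assumption 3.** There is a constant $\kappa>0$ such that, for each fixed $i$, the following hold w.p.1 along the iterations that make trial $i$: $\|a-\nabla g(x^k)\|\to0$ as $k\to\infty$, and $\|B\|\le\kappa$ for all large $k$.

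The first part follows from Chang and Wan's hypothesis of a uniformly convergent gradient estimator, with the limit taken along the iterations. Larson, Menickelly, and Wild (2019, Section 6.3) read the corresponding hypothesis for STRONG in the same way. No rate is required. The second part holds if the Hessian estimates are truncated, or if they too are consistent.

### 2.3 Comparison of Two Inner-Loop Conventions

Let $\{N_c^k\}$ be a deterministic schedule of positive integers. We use the sample size allocation rule of Chang and Wan (2009).

**Definition 1.** The schedule satisfies the SSAR if $\lim_k N_c^{k+1}/N_c^k>\lim_k b_k^2/b_{k+1}^2$ for some positive summable sequence $\{b_k\}$.

A positive summable sequence cannot be eventually increasing, so the limit on the right is at least one. Thus the SSAR implies that $N_c^k$ grows at least geometrically. We allow either of two conventions.

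**(R) Restoration.** An Inner-Loop ends with $\Delta^{k+1}\ge\Delta^k$, and $n_k=N_c^k$.

**(C) Compensation.** An Inner-Loop ends with any $\Delta^{k+1}\ge\gamma_1D^k$, and $n_k=N_c^k/\Lambda_k^2$.

Under (R), the radius decreases from one iteration to the next only in Stage I, so

$$\Delta^k\ge\min\{\Delta^0,\gamma_1\tilde\Delta\}\quad\text{for all }k. \tag{5}$$

Under either convention, therefore, there are constants $c>0$ and $\psi>1$ with

$$n_k\Lambda_k^2\ge c\,\psi^k\qquad\text{and}\qquad\Delta^{k+1}\ge\gamma_1D^k\qquad\text{for all }k. \tag{6}$$

Sample sizes may increase within an Inner-Loop, but the proof does not require it.

## 3 Theoretic Performance

**Theorem 1.** *Suppose that Assumptions 1–3 hold, that the schedule satisfies the SSAR, and that the algorithm of Section 2.2 follows (R) or (C). For any $x^0$, w.p.1 on the event that infinitely many iterations are successful,*

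$$\lim_{k\to\infty}\|\nabla g(x^k)\|=0.$$

This is Theorem 3 of Chang and Wan (2009) for the algorithm specified above. Call the event in the statement $S$. On $S$, every iteration ends after finitely many trials. Define

$$W_k=\max\{|e^{k_i}|:\ i\le k,\ \text{trial } i \text{ is made}\}.$$

The first lemma contains all the probability in the proof.

**Lemma 1.** *W.p.1 on $S$, $W_k/\Lambda_k\to0$ and $g(x^k)$ converges to a finite limit.*

*Proof.* Set $e^{k_i}=0$ for trials that are not made, and set $W_k/\Lambda_k=0$ for iterations that are not reached. By the Cauchy–Schwarz inequality, a mean of at least $n_k$ new runs has mean absolute error at most $\sigma/\sqrt{n_k}$. Apply this to the center given the history $\mathcal F_k$ before iteration $k$, and to the candidate given the history up to its selection. This yields $\mathrm E[\,|e^{k_i}|\mid\mathcal F_k]\le2\sigma/\sqrt{n_k}$. By (6),

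$$\mathrm E\sum_k\frac{W_k}{\Lambda_k}\le\sum_k\frac{2\sigma(k+1)}{\sqrt{c\,\psi^k}}<\infty.$$

Hence $\sum_kW_k\le\sum_kW_k/\Lambda_k<\infty$ w.p.1.

Suppose that trial $i$ of iteration $k$ passes. If $i\le k$, then $R>0$, and (4) shows that $g$ increases by at most $W_k$. If $i>k$, the trial belongs to an Inner-Loop, so its step has length at most $\gamma_1^k\tilde\Delta$. In all cases,

$$g(x^{k+1})\le g(x^k)+v_k,\qquad v_k=W_k\mathbf 1\{k\text{ successful}\}+\alpha_1\tilde\Delta\gamma_1^k. \tag{7}$$

The $v_k$ are summable, so $g(x^k)+\sum_{j\ge k}v_j$ is nonincreasing and bounded below. It converges, and so does $g(x^k)$. ∎

From now on, fix a sample path in $S$ on which the conclusions of Lemma 1 and Assumption 3 hold. Fix also $\xi>0$, and put

$$\tau=\frac{(1-\eta_1)\xi}{12},\qquad\delta=\min\Big\{1,\ \tilde\Delta,\ \frac{\tau}{\beta_1+\kappa}\Big\},\qquad\theta=\gamma_1\delta.$$

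**Lemma 2.** *There is a $K$ such that the following hold whenever $k\ge K$ and $u_k>\xi$.*

*(a) If $\Delta^k\le\delta$, then $\rho^{k_0}\ge\eta_1$.*

*(b) $D^k\ge\theta\Lambda_k$.*

*(c) If iteration $k$ is successful, then $g(x^k)-g(x^{k+1})+W_k\ge\frac14\eta_0\xi\theta\Lambda_k$.*

*Proof.* Choose an integer $I\ge0$ with $\gamma_1^I\tilde\Delta\le\delta$. Choose $K\ge I$ so that, for $k\ge K$, we have $W_k\le\tau\theta\Lambda_k$ and every trial $i\le I$ has $\|a-\nabla g(x^k)\|\le\tau$ and $\|B\|\le\kappa$.

Let $k\ge K$ and $u_k>\xi$, and consider a trial $i\le I$ of radius $r$. It has $\|a\|\ge\xi/2\ge\kappa\delta$, so (3) gives

$$P\ge\tfrac14\xi\min\{r,\delta\}. \tag{8}$$

If $\theta\Lambda_k\le r\le\delta$, then (2), (4), and (8) give

$$|R-P|\le\tau r+\tfrac12(\beta_1+\kappa)r^2+W_k\le3\tau r\le(1-\eta_1)P,$$

so the ratio is at least $\eta_1$. Taking $i=0$ proves (a).

If $\Delta^k\le\delta$ or $\Delta^k>\tilde\Delta$, trial 0 is therefore the last trial. Otherwise, the first radius $\Delta^{k_i}$ not exceeding $\delta$ has $i\le I$ and is larger than $\theta$, so the iteration stops at that trial or earlier. In every case the last trial has index at most $I$ and radius at least $\theta\Lambda_k$. This proves (b).

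If the last trial passes, the left side of (c) is at least $R\ge\eta_0P$. Now (8) and (b) give (c). ∎

**Lemma 3.** *The radii $\Delta^k$ of the iterations with $u_k>2\xi$ are bounded away from zero.*

*Proof.* Under (R) this is (5). Under (C), it suffices to show that

$$q_k=\frac{u_k-\xi}{\Delta^k}$$

is bounded above. We have $u_{k+1}\le u_k+\beta_1D^k$ and $\Delta^{k+1}\ge\gamma_1D^k$. For $k\ge K$ there are three cases.

- If $u_k\le\xi$, then $q_{k+1}\le\beta_1/\gamma_1$.
- If $u_k>\xi$ and $\Delta^k>\delta$, Lemma 2(b) gives $\Delta^{k+1}\ge\theta^2$, so $q_{k+1}\le\alpha_1/\theta^2$.
- If $u_k>\xi$ and $\Delta^k\le\delta$, Lemma 2(a) gives $\Delta^{k+1}=\gamma_2\Delta^k$, so $q_{k+1}\le(q_k+\beta_1)/\gamma_2$.

By induction, $q_k\le\max\{q_K,\ \beta_1/\gamma_1,\ \alpha_1/\theta^2,\ \beta_1/(\gamma_2-1)\}$ for all $k\ge K$. ∎

*Proof of Theorem 1.* By Lemma 1, the left side of Lemma 2(c) tends to zero. By Lemma 3, its right side is bounded away from zero over the iterations with $u_k>2\xi$. Hence $u_k\le2\xi$ at all sufficiently late successful iterations. Every $x^k$ is also the center of the first successful iteration at or after $k$, so $\limsup_k u_k\le2\xi$. Since $\xi>0$ is arbitrary, the theorem follows. ∎

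## 4 Evaluation of the Sampling Rules

### 4.1 Neither Restoration nor Compensation

The requirement of (R) or (C) cannot simply be deleted from Theorem 1.

**Proposition 1.** *Suppose that an Inner-Loop ends with $\Delta^{k+1}=D^k$, while $n_k=N_c^k$. There is an instance satisfying Assumptions 1–3 and the SSAR in which, with probability at least $1/2$, every iteration is successful and $u_k=1$ for all $k$.*

*Proof.* Let $p=1$, and let $g$ be smooth and bounded, with bounded first and second derivatives and $g(x)=x$ on $[-1,1]$. Use standard normal noise, exact derivatives in the models, and exact model minimizers. Take

$$x^0=0,\quad\Delta^0=1/8,\quad\tilde\Delta=1,\quad\gamma_1=0.1,\quad\gamma_2=1.1,\quad N_c^k=2^k.$$

Every trial uses new runs at both points. Trial 0 uses exactly $2^k$ at each, and later trials use any prescribed larger numbers.

Put $z_k=2^{k/2}\Delta^k$, and let $T$ be the first $k$ with $z_k>1/4$. For $k<T$ we have $\sum_{j\le k}\Delta^j\le\frac14(1-2^{-1/2})^{-1}<1$. So iteration $k$ is in Stage II and its trust region lies in $[-1,1]$.

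A trial of radius $r$ then has ratio $1+e^{k_i}/r$, where $e^{k_i}$ is a centered normal variable. Each trial passes with conditional probability at least $1/2$, so the iteration is successful w.p.1. With $\Phi$ the standard normal distribution function, trial 0 fails with conditional probability

$$\Phi\big(-(1-\eta_0)z_k/\sqrt2\big)\ge\Phi(-1/4)>0.4.$$

Consequently, for $k<T$,

$$\mathrm E[z_{k+1}\mid\mathcal F_k]\le\sqrt2\,(0.4\cdot0.1+0.6\cdot1.1)\,z_k\le z_k.$$

It follows that $\frac14\Pr(T\le k)\le\mathrm E\,z_{\min\{k,T\}}\le\frac18$ for every $k$. Thus $T=\infty$ with probability at least $1/2$, and then all iterates lie in $[-1,1]$. ∎

### 4.2 Reusing Runs

An implementation may keep the runs of an accepted candidate when it becomes the center. This biases the center estimate, but only the proof of Lemma 1 is affected.

**Proposition 2.** *Replace the sampling rule of Section 2 by the following. Each point has one stream of independent runs, and each sample mean averages an initial segment of that stream. For the candidate $y$ of trial $i$ in iteration $k$, this segment always has length at least $N_c^k\lambda^i/w_y^2$. Here $\lambda>1$ is fixed, $w_y=1$ under (R), and $w_y=\min\{1,\Delta^{k_i}\}$ under (C). With its other hypotheses unchanged, Theorem 1 remains true.*

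*Proof.* Means of independent, identically distributed centered variables form a reverse martingale. Doob's $L^2$ inequality therefore gives $\mathrm E\sup_{m\ge n}\bar\varepsilon_m^{\,2}\le4\sigma^2/n$, where $\bar\varepsilon_m$ is the mean of the first $m$ noise terms.

Let $M_y$ be the supremum of the absolute error at $y$ over all permitted segment lengths, and set $M_y/w_y=0$ if the trial is not made. Conditioning on the history up to the selection of $y$ gives $\mathrm E[M_y/w_y]\le2\sigma(N_c^k\lambda^i)^{-1/2}$. Summing over $k$ and $i$ shows that $\sum_yM_y/w_y<\infty$ w.p.1.

Work on $S$, after the first success. Then $W_k\le M_{x^k}+\sum_yM_y$, where the sum is over the candidates of iteration $k$. For each point $y$ in this bound, including the center, $\Lambda_k\ge c'w_y$ with a constant $c'>0$. Under (R) this follows from (5). Under (C) it holds with $c'=\gamma_1\min\{1,\tilde\Delta\}$, because trial radii do not exceed $\Delta^k$, a success leaves a radius of at least $\gamma_1$ times the accepted one, and a failure leaves a radius above $\gamma_1\tilde\Delta$.

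The center changes infinitely often, so $W_k/\Lambda_k\to0$. Each point is the center of at most one successful iteration, so the $v_k$ in (7) are summable. Both conclusions of Lemma 1 follow, and the rest of Section 3 is unchanged. ∎

## 5 Concluding Remarks

Under Assumptions 1–3, the SSAR, and either restoration or compensation of the radius, the convergence of STRONG-X on runs with infinitely many successes rests on two facts. The objective values converge, and a late success at a large gradient lowers the objective by a fixed amount. With restoration, the second fact follows from one Taylor estimate. With compensation, it also needs the three-case recursion of Lemma 3. As in Chang and Wan (2009), consistency of the gradient estimator is a hypothesis, and it must be checked for the experimental design in use.

## REFERENCES

- Amici, G., S. Shashaani, and P. Jain. 2026. Stratified adaptive sampling for derivative-free stochastic trust-region optimization. arXiv:2604.00178.
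- Armijo, L. 1966. Minimization of functions having Lipschitz continuous first partial derivatives. *Pacific Journal of Mathematics* 16:1–3.
- Bandeira, A. S., K. Scheinberg, and L. N. Vicente. 2014. Convergence of trust-region methods based on probabilistic models. *SIAM Journal on Optimization* 24:1238–1264.
- Chang, K.-H. 2008. *Stochastic trust region response surface convergent method for continuous simulation optimization*. Ph.D. thesis, Purdue University.
- Chang, K.-H., L. J. Hong, and H. Wan. 2013. Stochastic trust-region response-surface method (STRONG): A new response-surface framework for simulation optimization. *INFORMS Journal on Computing* 25:230–243.
- Chang, K.-H., and H. Wan. 2009. Stochastic trust region response surface convergent method for generally-distributed response surface. In *Proceedings of the 2009 Winter Simulation Conference*.
- Chen, R., M. Menickelly, and K. Scheinberg. 2018. Stochastic optimization using a trust-region method and random models. *Mathematical Programming* 169:447–487.
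- Conn, A. R., N. I. M. Gould, and Ph. L. Toint. 2000. *Trust-region methods*. Philadelphia: SIAM.
- Curtis, F. E., Z. Lubberts, and D. P. Robinson. 2018. Concise complexity analyses for trust-region methods. arXiv:1802.07843.
- Dzahini, K. J., S. Shashaani, and C. Cartis. 2026. Sample complexity and scalability of adaptive-sampling trust-region methods for zeroth-order stochastic optimization. Part I: Common random numbers meet supermartingales. arXiv:2611.10296.
- Friedlander, A., J. M. Martínez, and S. A. Santos. 1994. A new trust region algorithm for bound constrained minimization. *Applied Mathematics and Optimization* 30:235–266.
- Larson, J., M. Menickelly, and S. M. Wild. 2019. Derivative-free optimization methods. *Acta Numerica* 28:287–404.
- Nocedal, J., and S. J. Wright. 2006. *Numerical optimization*. 2nd ed. New York: Springer.
- Rieussec, J., and F. Bastin. 2026a. Structural conditions on trust-region radius updates. Part I: First-order convergence and complexity. arXiv:2606.30202.
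- Rieussec, J., and F. Bastin. 2026b. Structural conditions on trust-region radius updates. Part II: Second-order convergence and asymptotic radius behaviour. arXiv:2610.26137.
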